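# The Hidden Cost of Mask Resampling: Limits of Gradient Flow in Linear Masked Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Can training find the features that a masked objective prefers? In a Gaussian spiked model with heterogeneous noise, Medina Moreira, Bardone and Zdeborová proved that global minimizers of a single-unit linear masked autoencoder with resampled masks recover the latent feature from $n=O(d)$ samples. We show that this guarantee cannot be extended to ridgeless gradient flow from Gaussian initialization. For every unbounded variance law covered by their theorem, every masking ratio $\rho\le1/2$ and every fixed $n/d$, the alignment of the flow vanishes as $d\to\infty$, uniformly in time. The value $1/2$ is sharp. Above it the flow recovers at large $n/d$, and just above it the threshold is exactly $(1-\rho)/[\beta(2\rho-1)]$, where $\beta$ is the signal strength. Finally, for $\rho<1/2$ and weak signal, we construct two-level noise laws on which resampling raises the sample requirement of gradient flow by an arbitrarily large factor, compared with one fixed mask per sample.

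## 1 Introduction

Does a masked autoencoder learn the representation that minimizes its loss? Medina Moreira, Bardone and Zdeborová [1] study a model in which one latent direction is hidden in noise of unequal coordinate variances. When these variances are unbounded, PCA fails at every sample complexity $\alpha=n/d$. In contrast, every global minimizer of the *dynamic masking* objective, which averages over masks, recovers the direction once $\alpha$ is large [1, Thm. 3.1]. Their replica analysis further predicts that dynamic masking needs fewer samples than *static masking*, which fixes one mask per sample.

Two questions remain. The theorem concerns minimizers and makes no claim about an algorithm. Also, for unbounded noise, the replica threshold for dynamic masking is defined only above a certain masking ratio [1, App. D.3].

We study gradient flow at the smaller ratios. The random initialization has overlap of order $d^{-1/2}$ with the feature, so the flow fits noise before it responds to the signal. At ratios up to one half, fitting noise drives it toward the noisiest coordinates. There, a barrier in the loss separates it from all informative directions.

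The **main contributions**, all for the linear ridgeless model of Sec. 2, are the following:

- For unbounded noise and $\rho\le1/2$, gradient flow with dynamic masking fails at every $\alpha$ and every signal strength, even with unlimited training time (Sec. 3).
- For the same noise laws, it succeeds at large $\alpha$ whenever $\rho>1/2$. We determine its exact threshold on an interval of ratios above $1/2$ (Sec. 4).
- For $\rho<1/2$, we construct bounded noise laws on which gradient flow with static masks recovers a weak signal, while dynamic masking fails with arbitrarily many times more samples (Sec. 5).

### Further related work

**Thresholds of gradient flow.** Sarao Mannelli et al. [2, 3] proposed that gradient flow first approaches marginal uninformative states, and recovers when these become unstable toward the signal. Their derivations use statistical-physics methods; see [4] for recent developments. Our proofs establish this scenario in the present model. Barriers near zero overlap were used for lower bounds in tensor PCA [5].

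**Autoencoders and masked learning.** Unmasked linear autoencoders have no spurious local minima [6], and autoencoder dynamics are analyzed in [7, 8]. A recovery transition for masked ridge regression is proved in [9]. From [1] we take the model, the radial reduction of the loss, and the parameter $\tau$ and moments $I_{jk}$ used in the appendices.

**Gaussian inequalities.** Our uniform bounds use Gordon's comparison [10], which was applied sharply to sample covariances in [11]. To exclude stalling near saddles, we use a correlation inequality of Griffiths–Ginibre type [12] along the trajectory.

## 2 A high-dimensional model of masked training

**Data.** As in [1], we observe
$$x_{\mu i}=\sqrt{\beta/d}\,\lambda_\mu u_i^\star+\sqrt{\gamma_i}\,z_{\mu i},\qquad \mu\in[n],\ i\in[d].$$
The variables $\lambda_\mu,u_i^\star,z_{\mu i}$ are standard Gaussian, $\gamma_i\sim P_\gamma$, and all are independent. The law $P_\gamma$ has mean one, support in $[a,\infty)$ for some $a>0$, and $\kappa_2=\mathbb E\gamma^2<\infty$. All parameters are fixed as $n,d\to\infty$ with $n/d\to\alpha$.

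**Static and dynamic objectives.** Masks $\chi_\mu$ have independent Bernoulli$(\rho)$ entries, with $0<\rho<1$. Write $\bar\rho=1-\rho$. Our weights are those of [1] divided by $\sqrt d$. The centered and rescaled static loss is
$$L_1(w)=\frac1{\rho\bar\rho\,n}\sum_\mu\Big(\big|\chi_\mu\odot\big(x_\mu-w\,w^\top[(1-\chi_\mu)\odot x_\mu]\big)\big|^2-|\chi_\mu\odot x_\mu|^2\Big).$$
The dynamic loss is the exact mask average $L=\mathbb E_\chi L_1$.

**Training and recovery.** The *dynamic flow* is $\dot w=-\frac12\nabla L(w)$ with $w(0)\sim\mathcal N(0,\mathrm{Id}/d)$, the initialization used in the simulations of [1]. The *static flow* uses $L_1$. Let $e=u^\star/|u^\star|$ and $\theta(w)=|e^\top w|/|w|$.

A flow **fails** if $\sup_{t\ge0}\theta(w(t))\to0$ in probability. It **recovers** if there is $\eta>0$ such that, with probability tending to one, $w(t)$ converges to a point with $\theta\ge\eta$.

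## 3 A provable obstruction to gradient flow

**What does the objective gain from noise?** Put $s=\alpha^{-1/2}$. Consider a delocalized unit direction orthogonal to $e$, with noise exposure $c=\sum_i\gamma_iw_i^2$. Asymptotically, the loss along this direction is at least $-s^2f(s/\sqrt c)$, where
$$f(y)=\frac{(2+y)^2}{1+\bar\rho\,y(2+y)}=4+4(2\rho-1)y+O(y^2).$$
For $\rho\le1/2$, the function $f$ decreases on $y\ge0$, so larger exposure allows a better fit. But a small overlap with $e$ improves this bound only while $c<\alpha\beta^2$. Unbounded noise lets the flow pass this level at any $\alpha$.

**Theorem 3.1 (Failure at every sample complexity).** *If $P_\gamma$ has unbounded support and $\rho\le1/2$, the dynamic flow fails for every $\alpha>0$ and $\beta>0$.*

The proof first shows that the flow comes arbitrarily close to the loss $-4/\alpha$ in bounded time, with vanishing alignment. It then shows that all points of a given small positive alignment have strictly higher loss (Apps. C and D).

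**Interpreting the obstruction.** For large $\alpha$, every global minimizer on the same data recovers the feature [1]. Early stopping cannot close this gap, because the failure is uniform in time. Bounded noise gives a quantitative version.

**Proposition 3.2.** *Let $P_\gamma$ have two atoms, the larger being $\gamma_+$, and let $\rho<1/2$. The dynamic flow fails whenever*
$$1\le\alpha<\sqrt{\frac{(1-2\rho)\gamma_+}{12\beta^3}}.$$

This bound does not depend on how rare the noisy coordinates are.

## 4 Masking ratio and sample complexity

For $\rho>1/2$, the function $f$ is maximal at $y_*=(2\rho-1)/\bar\rho>0$, so the preferred exposure is finite. Define
$$\alpha_{\rm GF}=\frac{1-\rho}{\beta(2\rho-1)},\qquad \rho_c=\frac{\beta+\kappa_2}{\beta+2\kappa_2}.$$

**Theorem 4.1 (Recovery above half masking).** *Let $P_\gamma$ have unbounded support.*

1. *If $1/2<\rho\le\rho_c$, the dynamic flow fails for every $\alpha<\alpha_{\rm GF}$.*
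2. *There is $\rho_1\in(1/2,\rho_c]$, depending on $P_\gamma$ and $\beta$, such that for $1/2<\rho\le\rho_1$ it recovers for every $\alpha>\alpha_{\rm GF}$.*
3. *For every $\rho>1/2$, it recovers for all sufficiently large $\alpha$.*

Under unbounded noise, the dynamic flow therefore recovers at some linear sample complexity if and only if $\rho>1/2$. The ratio $\rho_c$ is where the replica calculation of [1] stops applying. There $\alpha_{\rm GF}=\kappa_2/\beta^2$, which matches their value.

## 5 An advantage of static masking

At weak signal and for a fixed noise law, [1, Eq. (7)] predicts that static masking needs $1/(2\rho\bar\rho)\ge2$ times as many samples as dynamic masking. However, the static objective does not reward exposure: its counterpart of $f$ is constant (Lemma E.1). This can reverse the comparison.

**Theorem 5.1 (Resampling can hurt).** *Fix $\rho<1/2$. There is $A_0=A_0(\rho)$ such that, for every $A>A_0$ and all sufficiently small $\beta$, some two-atom law with $\gamma\ge1/2$ and $\kappa_2\le2$ has both of the following properties:*

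1. *The static flow recovers at $\alpha=A_0/\beta^2$.*
2. *The dynamic flow fails for every $\alpha\in[1,A/\beta^2]$.*

The law gives a small fraction of the coordinates a variance of order $A^2/\beta$. Since it depends on $\beta$, there is no conflict with the fixed-law expansion of [1]. The theorem shows that the benefit of resampling for gradient flow is not uniform over noise laws, even at bounded $\kappa_2$.

## 6 Discussion

For the dynamic flow under unbounded noise, the separation from PCA proved in [1] survives exactly when more than half of the input is hidden. Below one half, resampling can itself cause the failure.

These results are asymptotic, and we give no bound on the dimension at which they become visible. They do not cover Adam, stochastic updates or nonlinear activations. The guaranteed alignments are independent of $d$ but can be small. The exact threshold for $\rho>\rho_1$ remains open.

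## References

1. J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578.
2. S. Sarao Mannelli et al. Who is afraid of big bad minima? arXiv:1907.08226.
3. S. Sarao Mannelli et al. Complex dynamics in simple neural networks. arXiv:2006.06997.
4. A. Maillard, T. Bonnaire, G. Biroli. Topological exploration of high-dimensional empirical risk landscapes. arXiv:2602.17779.
5. G. Ben Arous, R. Gheissari, A. Jagannath. Algorithmic thresholds for tensor PCA. *Ann. Probab.*, 2020.
6. P. Baldi, K. Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.
7. M. Refinetti, S. Goldt. The dynamics of representation learning in shallow, non-linear autoencoders. *ICML*, 2022.
8. E. Golikov, Y. Gusev, D. Yarotsky. A prism hierarchy of learning regimes in large linear autoencoders. arXiv:2606.05335.
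9. A. Wortsman Zurich, F. Gerace, B. Loureiro, Y. M. Lu. A random matrix theory of masked self-supervised regression. arXiv:2601.23208.
10. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
11. Q. Han. Exact spectral norm error of sample covariance. arXiv:2207.13594.
12. J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.*, 1970.
13. Z. D. Bai, B. Q. Miao, G. M. Pan. On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.*, 2007.
14. J. W. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
15. J. W. Silverstein, Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
16. T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. arXiv:2201.05142.
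17. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
18. I. Panageas, G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. *ITCS*, 2017.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Notation and uniform bounds

**Conventions.** $K$ and $k$ denote large and small positive constants independent of $d$. In Apps. A–D, the law $P_\gamma$ is unbounded or has two atoms. We use $y_*=(2\rho-1)/\bar\rho$ for every $\rho$.

We need only countably many limits in probability, since real parameters are handled by density and continuity. We argue along deterministic sequences of realizations for which all these limits hold. A property that holds eventually along every such sequence has probability tending to one.

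**The dynamic loss.** Let $Y=(x_{\mu i})/\sqrt n$, $S=Y^\top Y$, $D=\operatorname{diag}S$, $O=S-D$ and $B=\rho D+\bar\rho S$. Let $\Gamma=\operatorname{diag}(\gamma_i)$ and $W=\Gamma^{-1/2}O\Gamma^{-1/2}$. Write $\Sigma$ for the covariance of a sample given $\Gamma,u^\star$. Define
$$Q=|w|^2,\quad C=\|w\|_\Gamma^2=w^\top\Gamma w,\quad N=w^\top Ow,\quad b=w^\top Bw,\quad M=e^\top w,\quad p=2-\bar\rho Q.$$
Let $w_{-j}$ be $w$ with coordinate $j$ set to zero. Averaging over masks gives
$$L=-2N+H,\qquad H=\sum_jw_j^2\,w_{-j}^\top Bw_{-j}=Qb-\sum_jD_{jj}w_j^4-2\bar\rho\sum_jw_j^3(Ow)_j.\tag{A.1}$$
In particular $L\ge-N_+^2/H$, and $\dot Q=4(N-H)$ along the flow. Both losses are bounded below for fixed data, so both flows exist for all time.

The finite second moment gives $\max_i\gamma_i\le\sqrt d$. Gaussian concentration gives $\|W\|\le K$, and shows that $\|e\|_\infty$ and $\max_i|D_{ii}/\gamma_i-1|$ are $O(\sqrt{\log d/d})$. Hence $b\asymp C\ge aQ$ and $b=C+\bar\rho N+o(1)\sqrt{QC}$. Differentiating (A.1) gives
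$$\dot w=\mathcal Aw+r,\qquad \mathcal A=pO-QD-b\,\mathrm{Id},\qquad |\Gamma^{-1/2}r|\le K\|w\|_\infty^2\sqrt C.\tag{A.2}$$
Similarly, $|H-Qb|\le K\|w\|_\infty^2C$.

Call $\tau$ *admissible* if $k_\tau=\inf_{\gamma\in\operatorname{supp}P_\gamma}(1+\tau\gamma)>0$, and set $I_{jk}=\mathbb E[\gamma^j/(1+\tau\gamma)^k]$. Call coordinate $j$ *small* if $|w_j|\le d^{-1/8}|w|$, and let $q=\sum_{j\text{ small}}w_j^2$.

**Lemma A.1.** *Uniformly in $w$ and in compact sets of admissible $\tau$, we have $M^2\le q+o(1)Q$ and*
$$H\ge qb+\rho a\,q(Q-q)-o(1)QC,\qquad N\le2\Delta\sqrt C+\Delta^2+o(1)\sqrt{QC},$$
*where*
$$\Delta=\sqrt{C+\beta M^2}-\sqrt C+s\sqrt{I_{11}\big[Q+\tau C-k_\tau(Q-q)-M^2/I_{01}\big]_+}.$$
*In particular $N\le K\sqrt{QC}$. For fixed $\ell\ge1$ and $w$ supported on $\{\gamma_i>\ell\}$, this constant improves to $K\,\mathbb E[\gamma;\gamma>\ell]^{1/2}+o(1)$.*

*Proof.* Normalize $Q=1$. There are at most $d^{1/4}$ large coordinates. They contribute $o(1)$ to $M$, which proves the first claim.

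The triangle inequality gives $\sqrt b\le(w_{-j}^\top Bw_{-j})^{1/2}+|w_j|\sqrt{D_{jj}}$. By Minkowski's inequality, the small coordinates contribute at least $(\sqrt{qb}-Kd^{-1/8}\sqrt C)_+^2$ to $H$. Since $B\succeq\rho D$, the large ones contribute at least $(1-o(1))\rho a\,q(1-q)$.

For a set $\mathcal X$ of unit vectors, let $R=\sup_{\mathcal X}|\Sigma^{1/2}w|\le Kd^{1/4}$. The Chevet–Gordon inequality [10] states that
$$\mathbb E\sup_{\mathcal X}|Yw|\le R+n^{-1/2}\,\mathbb E\sup_{\mathcal X}g^\top\Sigma^{1/2}w,\qquad g\sim\mathcal N(0,\mathrm{Id}).$$
The supremum on the left has subgaussian fluctuations of size $R/\sqrt n$. Partition the sphere into polynomially many cells on which $C,M,q$ vary by at most $1/d$. The bound then holds on all cells simultaneously, up to $o(1)$.

On the right we may replace $\Sigma^{1/2}g/\sqrt d$ by $h=\Gamma^{1/2}g/\sqrt d$. Large coordinates contribute at most $d^{1/8}\|h\|_\infty=o(1)$ to $h^\top w$. With $\Lambda=\mathrm{Id}+\tau\Gamma$, the remaining part $w'$ satisfies $w'^\top\Lambda w'\le1+\tau C-k_\tau(1-q)$. The vectors $\Lambda^{-1/2}h$ and $\Lambda^{-1/2}e$ are asymptotically orthogonal, with squared norms $I_{11}$ and $I_{01}$. Bessel's inequality gives
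$$(h^\top w')^2/I_{11}+M^2/I_{01}\le w'^\top\Lambda w'+o(1).$$
Thus $|Yw|\le\sqrt C+\Delta+o(1)$, and we conclude from $N=|Yw|^2-w^\top Dw$.

For the last claim, bound $h^\top w$ and $M$ by the norms of $h$ and $e$ on $\{\gamma_i>\ell\}$. ∎

## B Uninformative stationary states

### B.1 The loss profile

Define
$$\varphi(c,\Delta)=\frac{2\Delta\sqrt c+\Delta^2}{\sqrt{c+\bar\rho(2\Delta\sqrt c+\Delta^2)}}=\Delta\sqrt{f(\Delta/\sqrt c)},$$
which increases in $\Delta\ge0$. For $c>0$, with $c\le\gamma_+$ in the two-atom case, set
$$\omega(c)^2=\inf_{\tau\text{ admissible}}I_{11}(1+\tau c),\qquad y=\frac{s\,\omega}{\sqrt c},\qquad F(c)=\varphi(c,s\omega)^2=s^2\omega^2f(y).$$
The $\tau$-derivative of $I_{11}(1+\tau c)$ is $cI_{12}-I_{22}$. The ratio $I_{22}/I_{12}$ is the mean of $\gamma$ under the weights $\gamma/(1+\tau\gamma)^2$, so it strictly decreases in $\tau$.

The minimizer $\tau(c)$ is therefore unique and solves $c=I_{22}/I_{12}$, with two exceptions. For $c\le1/\mathbb E\gamma^{-1}$, we have $\tau=\infty$ and $\omega^2=c$. For unbounded laws and $c\ge\kappa_2$, we have $\tau=0$ and $\omega=1$. In all cases $y\le\min(s,s/\sqrt c)$, and $\tau>0$ exactly when $c<\kappa_2$.

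The envelope theorem gives
$$\frac{d\log y}{d\log c}=-\frac1{2(1+\tau c)},\qquad \frac{d\log F}{d\log c}=\frac{\tau c-\vartheta(y)}{1+\tau c},\tag{B.1}$$
where
$$\vartheta(y)=\frac{yf'(y)}{2f(y)}=\frac{\bar\rho\,y(y_*-y)}{(2+y)(1+\bar\rho y(2+y))}.$$

**Lemma B.1.**

1. *If $P_\gamma$ is unbounded and $\rho\le1/2$, then $F$ has no critical point.*
2. *Let $P_\gamma$ be unbounded and $\rho>1/2$. Suppose that $y_*\le s/\sqrt{\kappa_2}$, or that $y_*\min(s,y_*)$ is below a constant depending on $P_\gamma$. Then the only critical point of $F$ is its maximum, which exceeds $4s^2$. If $y_*\le s/\sqrt{\kappa_2}$, it has $\tau=0$ and $y=y_*$. Otherwise it has $\tau>0$ and $y\ge s/\sqrt{\kappa_2}$.*
3. *If $P_\gamma$ has two atoms, $\rho<1/2$ and $\alpha\ge1$, then the only critical point is the maximum. It has $\tau<0$ and $y^3\le12s^2/[(1-2\rho)\gamma_+]$.*

*Proof.* In case 1, $\tau\ge0>\vartheta$.

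In case 2, $F$ increases for small $c$ and approaches $4s^2$ from above as $c\to\infty$. So its maximum is attained and exceeds $4s^2$. A critical point with $\tau=0$ has $y_*=y=s/\sqrt c\le s/\sqrt{\kappa_2}$, which determines $c$. One with $\tau>0$ has $y_*>y\ge s/\sqrt{\kappa_2}$. The two types thus exclude each other.

For the second type, $a\tau\le\vartheta\le y_*\min(s,y_*)$, so $\tau$ is small. Since $y=sI_{11}/\sqrt{I_{22}}$, the critical equation reads
$$\frac{\tau I_{22}^{3/2}}{I_{12}I_{11}}=\frac{s\,\vartheta(y)}y.$$
Where positive, the right side is nonincreasing in $\tau$. The left side has logarithmic derivative at least $1-3\tau I_{33}/I_{22}$ in $\log\tau$. This is positive for small $\tau$, because $\tau I_{33}\to0$ by dominated convergence. Uniqueness follows.

In case 3, $\vartheta<0$, so $F$ increases for $c\le\kappa_2$. On $0<y\le1$,
$$\frac{(1-2\rho)y}{12}\le|\vartheta|\le\frac23,\qquad \frac{d\log|\vartheta|}{d\log y}\ge\frac1{1+y}-\frac y{2+y}>0.$$
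As $c$ goes from $\kappa_2$ to $\gamma_+$, the product $\tau c$ decreases strictly from $0$ to $-1$, while $|\vartheta(y)|$ decreases. Hence $F'$ changes sign exactly once. At that point, $(1-2\rho)y/12\le|\tau|c\le s^2/(y^2\gamma_+)$. ∎

In Apps. C and D we work in one of these three cases. Set $L_*=-4s^2$ in case 1 and $L_*=-\max F$ otherwise.

### B.2 Spectrally stable states

Let $Q,C>0$ and $N$ be limiting order parameters, with $b=C+\bar\rho N$ and $N=Qb$. Then $Q<1/\bar\rho$, so $p>1$. Define
$$T=\sqrt p\,\big((p+Q)\Gamma+b\big)^{-1/2},\qquad \sigma(\gamma)=\frac{p\gamma}{(p+Q)\gamma+b}.$$
Then $T\Gamma T=\sigma(\Gamma)$ and $T\mathcal AT=p(TST-\mathrm{Id})+o(1)$ in operator norm.

**Lemma B.2.** *Let $c=C/Q$. Suppose that $\sqrt{C+N}\le\sqrt C+s\sqrt Q\,\omega(c)$ and that the limiting spectral law of $TST$ is supported in $[0,1]$. Then $F'(c)=0$ and $Qb=F(c)$. If also $\|TST\|\le1+o(1)$, then $\alpha\beta yI_{01}\le I_{11}$ at $\tau(c)$.*

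*Proof.* We use the Marchenko–Pastur law in the form of [13, Eqs. (1.5), (2.1), (2.9)]. Let $\underline m$ be the companion Stieltjes transform and $z=-1/\underline m(\zeta)$. For nonreal $\zeta$ and bounded deterministic vectors $\xi$,
$$\zeta=z+s^2z\,\mathbb E\frac\sigma{z-\sigma},\qquad \xi^\top(\zeta-TST)^{-1}\xi-\frac z\zeta\,\xi^\top(z-T\Sigma T)^{-1}\xi\to0.\tag{B.2}$$
On $(1,\infty)$, the function $z(\zeta)$ is increasing, avoids the support of $\sigma$, and satisfies the first equation [14]. Hence $z_0=z(1+)\ge\sup\sigma$.

Define $\tau$ by $z_0(p+Q)-p=\tau z_0b$. Then
$$\frac\sigma{z_0-\sigma}=\frac{p\gamma}{z_0b(1+\tau\gamma)},\qquad 1-z_0=\frac{s^2pI_{11}}b,$$
the second identity following by monotone convergence. Thus $1+\tau\gamma\ge0$ on the support and $I_{11}<\infty$. For both classes of laws, this makes $\tau$ admissible.

The hypothesis, Cauchy–Schwarz, and the identity $pN=Q(C+b)$ give
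$$C+N\le\Big(\sqrt C+s\sqrt{I_{11}(Q+\tau C)}\Big)^2\le\frac C{z_0}+\frac{s^2I_{11}(Q+\tau C)}{1-z_0}=C+\frac{Q(C+b)}p=C+N.$$
Equality throughout forces $\tau=\tau(c)$, $y=(1-z_0)/z_0$ and $N=Cy(2+y)$. The definition of $\tau$ now reads $\tau b=Q-py$. Substituting
$$b=C\big(1+\bar\rho y(2+y)\big),\qquad Q=\frac{y(2+y)}{1+\bar\rho y(2+y)}$$
gives $\tau c=\vartheta(y)$ and $Qb=cy^2f(y)=F(c)$.

Finally, condition on $\Gamma,u^\star$ and take $\xi=Te$ in (B.2). The limit is $(z/\zeta)j/(1-\beta j)$, where $j(z)=\mathbb E[T^2/(z-\sigma)]$. We have $\beta j(z_0)=\alpha\beta yI_{01}/I_{11}$. If this exceeds one, the limit has a pole at some $\zeta>1$, which contradicts $\|TST\|\le1+o(1)$. ∎

## C Descent from random initialization

### C.1 A correlation inequality

A *word* is a finite sum of products of $W$ and bounded nonnegative functions of $\Gamma$.

**Lemma C.1.** *Let $U,P,P'$ be words, $\Lambda$ a bounded nonnegative function of $\Gamma$, and $x=Uw(0)$. Then*
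$$x^\top(WPW+P')x\ge\frac{\operatorname{tr}P}n|x|^2-o(1),\qquad x^\top W\Lambda W\Lambda Wx\ge\Big(\frac{\operatorname{tr}\Lambda}n\Big)^2|x|^2-o(1).\tag{C.1}$$

*Proof.* Condition on $\Gamma$. All entries involved are polynomials with nonnegative coefficients in independent standard Gaussians. Any two such polynomials satisfy $\mathbb E[F_1F_2]\ge\mathbb EF_1\,\mathbb EF_2\ge0$, since this holds for powers of a single Gaussian.

We may therefore discard terms in expectation and factor those that remain. Keep $x_i^2W_{ij}^2P_{jj}$ in the first expression and $x_i^2\Lambda_{jj}\Lambda_{ll}W_{ij}W_{jl}W_{li}$ in the second. For distinct indices, $\mathbb EW_{ij}^2\ge1/n$ and $\mathbb E[W_{ij}W_{jl}W_{li}]\ge1/n^2$. Omitting coinciding indices costs $O(1/n)$.

Each quadratic form and normalized trace has variance $O(1/d)$ by the Gaussian Poincaré inequality. Indeed, its gradient is at most $d^{-1/2}$ times a product of norms with bounded moments. ∎

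Call a sequence of weights *positive* if:

- $(Q,C,N)$ has a finite limit, with $0<Q\le2/\bar\rho$ and $L\le2$;
- $\|w\|_\infty\to0$ and $M\to0$;
- $x=\Gamma^{1/2}w$ satisfies (C.1).

Its *speed* is $\limsup|\dot w|/\sqrt b$, where $\dot w=-\frac12\nabla L(w)$. For an integer $\ell$, let $\Pi_\ell$ project onto $\{\gamma_i\le\ell\}$.

**Lemma C.2.** *Fix $t_0$ and $q_0\in(0,1)$. Stop the flow at time $t_0$ or when $Q$ leaves $(q_0,2/\bar\rho)$. Until then, $C$ is bounded, and $\|w\|_\infty$ and $M$ tend to zero uniformly. Along a subsequence, $\Gamma^{1/2}w(t)$ satisfies (C.1) for almost every $t$.*

*Proof.* Also stop if $\|w\|_\infty$ reaches a small constant, chosen so that $H\ge Qb/2$. Since $L\le L(w(0))=1+o(1)$ and $N\le K\sqrt{QC}$, the product $QC$ is bounded. Thus $C$ and $\dot Q$ are bounded, and along a subsequence $Q(t)\to\bar Q(t)$ uniformly.

Let $\bar w(0)=\Pi_\ell w(0)$ and
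$$\dot{\bar w}=\Pi_\ell\big((2-\bar\rho\bar Q)O-\bar Q\Gamma\big)\Pi_\ell\bar w-b(t)\bar w.$$
The last term only contributes a positive scalar factor. For small step sizes, each Euler step of the rest is a word. So $\bar w(t)$ is approximated, uniformly in $d$ and $t$, by positive multiples of finitely many vectors $Uw(0)$.

Consequently $\Gamma^{1/2}\bar w$ satisfies (C.1). Also $\|\bar w\|_\infty$ and $e^\top\bar w$ tend to zero, since $w(0)$ is independent of the data. These words do not involve the noise columns with $\gamma_i>\ell$. Conditioning on everything else gives
$$|\Gamma^{-1/2}(\mathrm{Id}-\Pi_\ell)O\bar w|\le K\sqrt{\mathbb P(\gamma>\ell)}\,\|\bar w\|_\Gamma+o(1).$$

Lemma A.1 gives $\xi^\top\mathcal A\xi\le K|\xi|^2-\frac{q_0}2\|\xi\|_\Gamma^2$ for all $\xi$, and the same bound holds for the generator of $\bar w$. Hence $\int\|\bar w\|_\Gamma^2\,dt\le K$, uniformly in $\ell$. For $\xi=w-\bar w$, use (A.2) and $\|w\|_\infty\le|\xi|+o(1)$ to obtain
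$$\frac d{dt}|\xi|^2+\frac{q_0}2\|\xi\|_\Gamma^2\le K|\xi|^2+K\,\mathbb P(\gamma>\ell)\|\bar w\|_\Gamma^2+o(1).$$
Gronwall's inequality yields $\sup_t|\xi|^2+\int\|\xi\|_\Gamma^2\,dt\le K\,\mathbb P(\gamma>\ell)+o(1)$.

Let $\ell\to\infty$. The uniform claims follow, so the additional stop never occurs. The violation of each inequality (C.1) tends to zero in $L^1(dt)$, hence almost everywhere along a subsequence. ∎

### C.2 Where the flow can slow down

**Lemma C.3.** *Let $0<\varepsilon<s^2$.*

1. *For each $q_0>0$ there is $v_0>0$ such that positive sequences with $Q\ge q_0$ and speed at most $v_0$ have $L<L_*+\varepsilon$.*
2. *There are $v_1,\bar q>0$ with the following property. Suppose $q_1\le\bar q$ and a positive sequence has $Q\in[q_1/4,q_1]$ and speed at most $v_1$. Then $P_\gamma$ is unbounded and $L<-4s^2+\varepsilon$. If $\rho>1/2$, then also $\Phi>0.9Q$ and $\dot\Phi>0$, where*
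$$\Phi=|w_<|^2-|w_>|^2,\qquad w_<=\Pi_{\ell_1}w,\quad w_>=w-w_<,\quad \ell_1=\Big\lfloor\frac{s^2(2\rho-1)}{2q_1}\Big\rfloor.$$

*Proof.* If a claim is false, take counterexamples whose speeds tend to zero, with $q_1\to0$ in part 2. Here $o(1)$ refers to this limit, taken after $d\to\infty$.

Fix $\ell$ with $m_\ell=\mathbb E[\gamma;\gamma\le\ell]>0$. By (A.2) and (C.1),
$$p\,\Pi_\ell Ow=(Q\Gamma+b)\Pi_\ell w+o(\sqrt b),\qquad |\Pi_\ell Ow|^2\ge s^2m_\ell C.\tag{C.2}$$
Thus $p\le K\sqrt{Qb}+o(1)$. If $Qb\to0$, then $Q\to0$ and $p\to2$, a contradiction. So $Qb\asymp1$. From $w^\top\dot w=2(N-H)$ we get $N=Qb+o(1)$ and $L=-Qb+o(1)$.

*Part 1.* Pass to a limit of $(Q,C,N)$. Lemma A.1 gives the first hypothesis of Lemma B.2. The matrix $\Xi=\sigma^{1/2}(W+\mathrm{Id})\sigma^{1/2}=TST+o(1)$ is a word. The vector $\tilde x=T^{-1}w=\sigma^{-1/2}x$ satisfies $\Xi\tilde x=\tilde x+o(1)$ by (A.2). For each integer $j$, (C.1) gives
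$$|\tilde x|^2+o(1)=|\Xi^{j+1}\tilde x|^2\ge\frac{\sigma(a)}n\operatorname{tr}(\Xi^{2j})\,|x|^2-o(1).$$
The limiting even moments of $TST$ are therefore bounded uniformly in $j$, so its spectral law lies in $[0,1]$. Lemmas B.2 and B.1 give $L\to L_*$, or show that no such limit exists.

*Part 2.* Now $Q\to0$ and $b\to\infty$, which requires an unbounded law. Also $C/b\to1$. By (C.2), $b|\Pi_\ell w|^2\ge4s^2m_\ell-o(1)$. By Lemma A.1, $N\le2s\sqrt{QC}+s^2Q$. Letting $\ell\to\infty$ gives
$$Qb\to4s^2,\qquad L\to-4s^2,\qquad \Phi/Q\to1\quad(\text{the last for }\rho>1/2).$$

Let $\rho>1/2$. By (C.2), $\Pi_\ell w=(2/b)\Pi_\ell Ow+o(\sqrt Q)$. Apply the first inequality of (C.1) with $P=0$, and then the second with $\Lambda=\Gamma\Pi_\ell$:
$$w_<^\top Ow_<\ge(\Pi_\ell w)^\top O\,\Pi_\ell w\ge\frac{4s^4m_\ell^2C}{b^2}-o(Q)=(s^2m_\ell^2-o(1))Q.$$
Since $\mathcal A$ is symmetric, (A.2) gives, in the limit $d\to\infty$,
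$$\tfrac12\dot\Phi=p\,w_<^\top Ow_<-\bar\rho QN-2Q\|w_<\|_\Gamma^2+\big(2b|w_>|^2-p\,w_>^\top Ow_>\big).$$
By the last claim of Lemma A.1, the bracket is at least $-K\,\mathbb E[\gamma;\gamma>\ell_1]$. This is $o(1/\ell_1)=o(Q)$ because $\kappa_2<\infty$. Moreover, $\|w_<\|_\Gamma^2\le\ell_1Q\le s^2(2\rho-1)/2$. Letting $\ell\to\infty$,
$$\liminf\frac{\dot\Phi}{2Q}\ge2s^2-4\bar\rho s^2-s^2(2\rho-1)=s^2(2\rho-1)>0.\qquad∎$$

### C.3 Reaching the uninformative minimum

**Proposition C.4.** *For every $\varepsilon>0$, with probability tending to one the dynamic flow reaches $L\le L_*+\varepsilon$ within a time independent of $d$. Until then, $C$ and $1/Q$ are bounded, and $\theta$ and $\|w\|_\infty$ are $o(1)$.*

*Proof.* Take $\varepsilon<s^2$. Stop the flow as in Lemma C.2, or when it reaches the target loss. By that lemma, the implications of Lemma C.3 and the bound $N\ge-o(1)$ hold outside a set of times of measure $o(1)$. Since $\dot Q$ and $\dot\Phi$ are bounded, we may ignore this set.

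The norm cannot reach $Q=2/\bar\rho$, because $N\le b/\bar\rho$ makes $\dot Q<0$ near that value.

Suppose it reaches $q_0=4^{-m}\bar q$, where $\bar q<1$ and $m$ is large. Then there are $m$ disjoint intervals on which $Q$ passes from some $q_1$ to $q_1/4$ while staying between these values. The total loss decrease is bounded, so $\int|\dot w|^2dt\le K/m$ on one of them.

Call a time *fast* if $|\dot w|>v_1\sqrt b$, and *slow* otherwise. At fast times,
$$\frac d{dt}\log Q\ge-4b-o(1)\ge-4|\dot w|^2/v_1^2-o(1).$$
For large $m$, the chosen interval therefore contains a slow time with $Q\ge0.9q_1$. In cases 1 and 3 of Lemma B.1, this contradicts Lemma C.3(2), since the flow has not stopped.

In case 2, at that time $\Phi\ge0.8q_1$ and $L\le-3s^2$. The latter keeps $Qb\ge k$ afterwards. At slow times $\Phi$ increases, while at fast times
$$|\dot\Phi|\le2\sqrt Q\,|\dot w|\le Kq_1|\dot w|^2/v_1.$$
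For large $m$, the interval ends with $\Phi>q_1/2$. This contradicts $\Phi\le Q=q_1/4$.

So $Q$ stays above a constant $q_0$ that does not depend on $t_0$. Lemma C.3(1) gives $\dot L\le-2v_0^2b\le-k$ until the target is reached. It suffices to take $t_0$ large. ∎

## D Proofs for dynamic masking

### D.1 Failure under unbounded noise

*Proof of Theorems 3.1 and 4.1(1).* In both statements $y_*<s^2/\beta$. In the second we also have $y_*\le\beta/\kappa_2$, hence $y_*<s/\sqrt{\kappa_2}$. Lemma B.1 therefore gives $L_*=-s^2\max_{y\ge0}f(y)$. Choose $c_1>\beta^2/s^2$ with $s/\sqrt{c_1}>y_*$.

Let $|w|=1$ and $\theta(w)=\eta$, with $\eta$ small and fixed. Put $c=C/q$ and $m^2=\min(1,\eta^2/q)\ge\eta^2$. Since $q\ge\eta^2-o(1)$, Lemma A.1 at $\tau=0$ gives $N/\sqrt H\le\varphi(c,\Delta)+o(1)$, with
$$\Delta=\sqrt{c+\beta m^2}-\sqrt c+s\sqrt{1-m^2}\le s-\frac{m^2}2\Big(s-\frac\beta{\sqrt c}\Big).$$

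If $c\ge c_1$, then $\Delta\le s(1-k\eta^2)$, so $\varphi\le(1-k\eta^2)\sqrt{-L_*}$.

If $c\le c_1$, then $q\ge a/c_1$, so $m^2\le K\eta^2$. Since $f$ decreases beyond $\max(y_*,0)$, we get $\varphi\le s\sqrt{f(s/\sqrt{c_1})}+K\eta^2$. This is below $\sqrt{-L_*}$ for small $\eta$.

Hence $L\ge L_*+k\eta^2$ on the whole cone $\{\theta=\eta\}$. By Proposition C.4, the flow passes below this loss while $\theta=o(1)$. The loss never increases, so the flow never meets the cone. As $\eta$ is arbitrary, the flow fails. ∎

### D.2 Failure under two-level noise

*Proof of Proposition 3.2.* Let $c_*$ maximize $F$. There $\tau<0$, so $I_{01}\le I_{11}$ by Chebyshev's association inequality. Lemma B.1(3) and the bound on $\alpha$ give $\alpha\beta yI_{01}<I_{11}$.

Let $|w|=1$ and $\theta^2+\|w\|_\infty^2=\eta$. Since $O$ is now bounded, (A.1) gives
$$|H-b|\le K\|w\|_\infty\|w\|_4^2\le K\sqrt\eta\,(1-q)+o(1).$$
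For $c=C$ near $c_*$, apply Lemma A.1 with $\tau=\tau(c)$. Concavity of the square root gives
$$\Delta\le s\omega-k(1-q)-\frac{M^2}2\Big(\frac{sI_{11}}{\omega I_{01}}-\frac\beta{\sqrt c}\Big).$$
The bracket is bounded below by a positive constant near $c_*$. Also $M^2+1-q\ge\eta-o(1)$. Thus $N/\sqrt H\le\sqrt{F(c_*)}-k\eta$ for small $\eta$.

Away from $c_*$, we have $N/\sqrt H\le\sqrt{F(c)}+K\eta+o(1)$. The same conclusion follows because the maximizer is unique. Proposition C.4 now traps the flow as in App. D.1. ∎

### D.3 Recovery

We use two classical facts. A bounded gradient trajectory of a polynomial converges, by Łojasiewicz's theorem [17]. Initial points converging to a critical point with a negative Hessian eigenvalue form a null set, by the center-stable manifold argument of [18] applied to the time-one map.

*Proof of Theorem 4.1(2,3).* Lemma B.1(2) applies if $\rho_1$ is close to $1/2$, or if $\alpha$ is large. At the maximizer of $F$ we have $\tau\ge0$, so $I_{01}\ge I_{11}$, and $y\ge\min(y_*,s/\sqrt{\kappa_2})$. Therefore
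$$\alpha\beta yI_{01}>I_{11}\qquad\text{for }\alpha>\max(\alpha_{\rm GF},\kappa_2/\beta^2).\tag{D.1}$$
For $\rho\le\rho_c$, this maximum equals $\alpha_{\rm GF}$.

*The trajectory is bounded.* Consider $C=R$ and $L\le0$, with $R$ a large constant. Lemma A.1 at $\tau=0$ gives $q\le K/R$, then $\Delta\le\sqrt q\,(s+K/R)+o(1)$, and hence $L\ge-4s^2-K/R-o(1)$. This holds uniformly for $R$ in compact intervals.

Since $L_*<-4s^2$, Proposition C.4 with small $\varepsilon$ confines the flow to $C<R$, with $R$ independent of $\varepsilon$. It thus converges, almost surely to a point with $\nabla^2L\succeq0$.

*The limit is informative.* Otherwise, a diagonal argument yields such critical points with $C\le R$, $\theta\to0$ and $\limsup L\le L_*$. Pass to limits of the order parameters. Lemma A.1, with $k_\tau\ge1$, gives $q>0$ and
$$L_*\ge-F(C/q)+\rho a\,q(Q-q).$$
Hence $Q=q$ and $\|w\|_\infty\to0$. Stationarity gives $N=Qb$ and $|\Gamma^{-1/2}\mathcal Aw|\to0$. From (A.1),
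$$\tfrac12\xi^\top\nabla^2L\,\xi=-\xi^\top\mathcal A\xi+4(\xi^\top w)(\xi^\top Bw)+o(1)\|\xi\|_\Gamma^2.$$
So $\xi^\top\mathcal A\xi\le o(1)\|\xi\|_\Gamma^2$ for $\xi\perp w$. The bound on $\mathcal Aw$ extends this to all $\xi$, which means $\|TST\|\le1+o(1)$. Lemma B.2 now contradicts (D.1). ∎

## E Proof of the static–dynamic separation

Here $K$ and $k$ depend only on $\rho$. Let
$$P_\gamma=(1-\pi)\delta_{\gamma_-}+\pi\delta_{\gamma_+},\qquad \gamma_+=\frac{13A^2}{(1-2\rho)\beta},\qquad \gamma_-=\frac{1-\pi\gamma_+}{1-\pi}.$$
The weight $\pi>0$ is chosen last. For small $\pi$ we have $1/2\le\gamma_-\le1$ and $\kappa_2\le2$. Proposition 3.2 gives the dynamic part of Theorem 5.1.

For the static part, $s=\beta/\sqrt{A_0}$. Take $\beta$ so small that $\beta$, $s$ and $\gamma_+s^{5/4}$ are small. An error is *negligible* if, at fixed $\beta$, it can be made arbitrarily small by taking $\pi$ and an auxiliary parameter $\delta$ small, and then $d$ large. Define
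$$Z_1=\frac{(1-\chi)\odot Z}{\sqrt{\bar\rho n}},\qquad Z_2=\frac{\chi\odot Z}{\sqrt{\rho n}},\qquad V=s\sqrt{\frac2{\rho\bar\rho}},$$
$$O^\circ=\frac{Z_1^\top Z_2+Z_2^\top Z_1}{2\sqrt{\rho\bar\rho}},\qquad B^\circ=Z_1^\top Z_1.$$
Standard subgaussian matrix bounds [19, Thms. 4.4.5, 4.6.1] give $\|B^\circ-\mathrm{Id}\|\le Ks$ and $\|\chi-\rho\|\le K\sqrt n$. Let $\hat\lambda=\lambda/\sqrt n$. Up to $O(\log d/\sqrt d)$ in norm, the visible and hidden parts of $Y$ are then
$$\sqrt{\bar\rho}\,Z_1\Gamma^{1/2}+\bar\rho\sqrt\beta\,\hat\lambda e^\top,\qquad \sqrt\rho\,Z_2\Gamma^{1/2}+\rho\sqrt\beta\,\hat\lambda e^\top.\tag{E.1}$$
Calling these parts $Y_v,Y_h$, we have $L_1=-2N_1+H_1$ with
$$N_1=\frac{\langle Y_vw,Y_hw\rangle}{\rho\bar\rho},\qquad H_1=\frac1{\rho\bar\rho}\sum_{\mu,j}\chi_{\mu j}w_j^2(Y_vw)_\mu^2\le K\|w\|_\Gamma^4.\tag{E.2}$$

### E.1 Static masking does not reward exposure

**Lemma E.1.** *Let $\Pi$ be a coordinate projection, independent of $Z$ and $\chi$, that omits at most $3\pi d$ coordinates. Uniformly over unit vectors $x$,*
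$$x^\top O^\circ x\le V|\Pi x|\,|Z_1x|$$
*up to a negligible error. The error is $o(1)$ if $\Pi=\mathrm{Id}$.*

*Proof.* By optimizing over a finite grid of $\nu>0$, it suffices to bound the top eigenvalue of $2O^\circ-\nu B^\circ-V^2\Pi/\nu$ by such an error. Stack $Z_1,Z_2$ into $\mathbf Z$. Then $2O^\circ-\nu B^\circ=\mathbf Z^\top(J\otimes\mathrm{Id})\mathbf Z$, where the $2\times2$ matrix $J$ has eigenvalues $l_+$ and $-l_-$ with
$$l_--l_+=\nu,\qquad 2s^2l_+l_-=V^2.$$

First let $Z_1,Z_2$ be independent Gaussian matrices with entry variance $1/n$. After a rotation, the quadratic form is $l_+|Z_+x|^2-l_-|Z_-x|^2$. Write the first term as a maximum, and the second as a minimum, of functions linear in $Z_\pm$.

Gordon's min–max inequality [10] bounds such a max–min from above by replacing each $\xi^\top Z_\pm x$ with $(g_\pm^\top\xi+|\xi|\,h_\pm^\top x)/\sqrt n$, for independent standard Gaussian vectors $g_\pm,h_\pm$. Up to the stated error, the result is at most
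$$\max_{a_+,a_-}\Big\{l_+(1+sa_+)^2-l_-(1-sa_-)^2-\frac{V^2}\nu(a_+^2+a_-^2)\Big\}=-\nu+\frac{\nu l_+}{l_++l_-}+\frac{\nu l_-}{l_++l_-}=0.$$
Here $a_\pm=h_\pm^\top\Pi x/\sqrt d$, so $a_+^2+a_-^2\le|\Pi x|^2+o(1)$.

For the masked matrices we use spectrum universality [16, Sec. 2.2.1]. It concerns a symmetric matrix of size $O(d)$, equal to a deterministic matrix plus independent centered summands. Suppose its matrix variance is bounded. Suppose also that the standard deviations of its unit bilinear forms, and the $L^2$ norm of the largest summand norm, are $O(d^{-1/3})$. Then its spectrum is within Hausdorff distance $o(1)$ of that of the Gaussian matrix with the same mean and covariance.

Apply this to
$$\begin{pmatrix}-V^2\Pi/\nu-\zeta&\mathbf Z^\top\\ \mathbf Z&-J^{-1}\otimes\mathrm{Id}\end{pmatrix}.$$
By the Schur complement formula, its inverse is bounded exactly when $\zeta$ stays away from the spectrum in question. A finite grid of positive $\zeta$ transfers the Gaussian bound. ∎

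### E.2 Descent

**Lemma E.2.** *For small $\pi$, the static flow reaches a point with $Q\le Ks$ and $L_1\le-V^2(1-s^{5/4})$.*

*Proof.* Set $t_0=s^{-5/2}$. We first study the flow of $L^\circ=-2w^\top O^\circ w+Qb$, where now $b=w^\top B^\circ w$. By Lemma E.1, the matrix $\Omega=V(\mathrm{Id}+B^\circ)-2O^\circ$ satisfies $\Omega\succeq-o(1)$. Moreover,
$$L^\circ=w^\top\Omega w+(Q-V)(b-V)-V^2.\tag{E.3}$$

*Eigenvalues near zero.* By the moment method, the limiting spectral law of $\mathrm{Id}-\Omega/V$ is the same as for Gaussian $Z_1,Z_2$. By [15], its transform $g(\zeta)=\int(\zeta-x)^{-1}\mu(dx)$ solves
$$\zeta=\frac1g+\frac{g-1}{1+s^2g-s^2g^2/2}.$$
For $\operatorname{Im}\zeta>0$ we have $|g|<2$. Indeed $g$ vanishes at infinity, and at $|g|=2$ the right side would have negative imaginary part. Thus $\zeta+1=g+1/g+O(s^2)$.

Put $\epsilon=1/(2Vt_0)\asymp s^{3/2}$. Solving the quadratic shows that the density is at least $k\sqrt\epsilon$ on $[1-2\epsilon,1-\epsilon]$. Hence a fraction at least $ks^{9/4}$ of the eigenvalues of $\Omega$ lie below $1/t_0$.

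*The reference flow.* We have $w(t)\propto U(t)w(0)$, where $U$ is the propagator of $-\Omega-(Q-V)(B^\circ-\mathrm{Id})$. The paths $Q(\cdot)$ are bounded and equicontinuous. So $U(t)$ is uniformly approximated by finitely many matrices independent of $w(0)$, and $|Uw(0)|^2=d^{-1}\operatorname{tr}U^\top U+o(1)$.

Let $\psi=w^\top\Omega w/Q$ and $\Theta(t)=\|B^\circ-\mathrm{Id}\|\int_0^t|Q-V|$. While $t\le t_0$ and $\Theta\le1/10$, Duhamel's formula gives $\|U-e^{-t\Omega}\|\le1/9$. The eigenvalue count then gives $|Uw(0)|^2\ge ks^{9/4}$. Since $\frac d{dt}\log|Uw(0)|\le-\psi+\dot\Theta$, we obtain $\int_0^t\psi\le K\log(1/s)$.

Next,
$$\tfrac12\tfrac d{dt}\log Q=-\psi-2(b/Q)(Q-V)+V(1-b/Q),\qquad b/Q=1+O(s).$$
Multiplying by the sign of $Q-V$ and integrating gives $\int_0^t|Q-V|\le K\log(1/s)+Ks^2t$. Thus $\Theta\le K\sqrt s<1/10$, and both estimates hold up to $t_0$.

At some time we therefore have $\psi\le Ks^{5/2}\log(1/s)$ and $|Q-V|\le Ks^2$. By (E.3),
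$$L^\circ\le-V^2+Ks^{7/2}\log(1/s)\le-V^2(1-2s^{5/4}).$$

*Comparison with the static flow.* Apply any bounded matrix independent of $w(0)$ to $w(0)$. The result has entries $O(\sqrt{\log d/d})$, vanishing overlap with independent unit vectors, and squared norm $O(\pi)$ on the noisy coordinates.

Hence, along the reference flow, the terms of $\nabla L_1-\nabla L^\circ$ containing the spike or $\Gamma-\mathrm{Id}$ are negligible. With $\xi=Z_1w$ and coordinatewise squares, the remaining terms are multiples of
$$w\odot(\chi-\rho)^\top\xi^2\qquad\text{and}\qquad Z_1^\top\big(\xi\odot(\chi-\rho)w^2\big).$$
These are $O(\log d/\sqrt d)$ on each approximant. By (E.2) and polarization, both losses and their gradients are Lipschitz on bounded sets, uniformly in $d$ and $\pi$. Gronwall's inequality makes the differences between the two flows, and between their losses, negligible on $[0,t_0]$. ∎

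### E.3 Uninformative points of low loss

**Lemma E.3.** *Let $R=s^{-5}$ and let $\pi$ be small. Suppose $C\le R$ and $L_1\le-V^2(1-s^{5/4})$. If $C=R$ or $\theta\le s^5$, then $C\le Ks$.*

*Proof.* Call $j$ large if $|w_j|>\delta$. Let $q$ be the squared norm of $w$ on the other coordinates, and $q_+$ the part of $q$ on coordinates of variance $\gamma_+$. Put $x=\Gamma^{1/2}w$ and $b=|Z_1x|^2\asymp C$. We have $M^2\le q+o(1)$. Negligible errors are omitted below.

*The quadratic term.* There are at most $2R/\delta^2$ large coordinates. Partition $[d]$ into a fixed number of blocks, so finely that the blocks containing them cover at most $\pi d$ coordinates. Let $\Pi$ omit these blocks and the noisy coordinates. Only finitely many $\Pi$ occur, and $|\Pi x|^2\le q-q_+$.

By independence, $|\hat\lambda^\top Z_ix|\le K|\Pi x|$ for $i=1,2$. Lemma E.1 and (E.1) give
$$N_1\le V\sqrt{(q-q_+)b}+K\sqrt\beta\,|M|\sqrt q.$$

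*The quartic term.* Let $m_\mu=\sum_{j\text{ not large}}\chi_{\mu j}w_j^2$. Then $\sum_\mu(m_\mu-\rho q)^2\le Kn\delta^2R$. So $m_\mu\ge\rho q-\sqrt\delta$ outside a set of at most $K\delta Rn$ samples.

A union bound over such sets shows that the corresponding rows of $Z_1$ have operator norm at most $Ks$, and negligible norm on the noisy columns. The coordinates that are not large therefore contribute at least $q(b-Ks^2Q-K\sqrt\beta|M|\sqrt b)$ to $H_1$.

For every $j$, subgaussian covariance estimation on the samples hiding $j$ gives
$$\frac1{\rho\bar\rho}\sum_\mu\chi_{\mu j}(Y_vw)_\mu^2\ge\tfrac12\|w_{-j}\|_\Gamma^2.$$
The large coordinates thus contribute at least $q(Q-q)/4$. Altogether,
$$L_1\ge-2V\sqrt{(q-q_+)b}+qb+\tfrac18q(Q-q)-Ks^2q^2-K\sqrt\beta\,|M|\sqrt q\,(1+\sqrt{qb}).\tag{E.4}$$

*Conclusion.* Since $|M|\sqrt q\le q\le K\sqrt{qb}$ and $L_1<0$, (E.4) gives $qb\le K$. Either hypothesis now implies $|M|\sqrt q\le Ks^5$. Returning to (E.4), we find $qb\asymp V^2$, and so $q\le KV$. Minimizing its first two terms over $b$ gives
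$$V^2q_+/q+q(Q-q)/8\le2V^2s^{5/4}.$$
Therefore
$$kV^2\le qC\le q^2+\gamma_+q(q_++Q-q)\le q^2+KV^2\gamma_+s^{5/4}.$$
As $\gamma_+s^{5/4}$ is small, $q\ge kV$. Hence $C\le KV^2/q\le Ks$. ∎

*Proof of Theorem 5.1.* After the time given by Lemma E.2, Lemma E.3 prevents the static flow from reaching $C=R$. By the facts recalled in App. D.3, it converges, almost surely to a point with $\nabla^2L_1\succeq0$.

Suppose this point has $\theta\le s^5$. Then $C\le Ks$ by Lemma E.3. Equation (E.1) gives $N_1(e)\to\beta$, and polarization of (E.2) gives $e^\top\nabla^2H_1\,e\le KC$. Thus
$$e^\top\nabla^2L_1\,e\le-4\beta+K\beta/\sqrt{A_0}+o(1).$$
This is negative for a sufficiently large $A_0$ depending only on $\rho$, a contradiction. The static flow therefore recovers, with $\eta=s^5$. ∎
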